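\documentclass{ifacconf}
\usepackage{natbib,amsmath,amssymb}
\def\mR{\mathbb{R}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\Re{\mathrm{Re}\,}
\def\Tr{\mathrm{Tr}}
\def\bP{\mathbf{P}}
\def\bE{\mathbf{E}}
\def\bM{\mathbf{M}}
\def\cW{\mathcal{W}}
\def\cE{\mathcal{E}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\eps{\epsilon}
\def\dbra{\langle\!\langle}
\def\dket{\rangle\!\rangle}

\begin{document}
\begin{frontmatter}

\title{An $r\ln r$ Tail Law for Stable Quantum Stochastic Systems with Trigonometric Nonlinearities, and Its Exact Constant for a Nonresonant Josephson Junction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the tail distribution of a positive definite quadratic function $Q$ of the variables of a nonlinear open quantum system. The system is linearly coupled to vacuum fields, and its Hamiltonian is a quadratic form plus a nonconstant trigonometric polynomial. If the linear part is stable, then $-\ln\bP(Q\ge r^2)$ has exact order $r\ln r$ in every invariant state, for any number of modes and any strength of the nonlinearity. If the coupling has full rank, the lower bound on the tail holds at every positive time and for every initial state. In both cases all quadratic-exponential moments are infinite. For a single cosine which is exposed to the noise and satisfies a nonresonance condition, with $Q$ a strict Lyapunov function of the linear part, we prove that $-\ln\bP(Q\ge r^2)\sim(3/\ell)\,r\ln r$ in every invariant state. Here $\ell$ is the length of the phase-space displacement produced by the cosine. This determines the logarithmic asymptotics of the stationary photon-number tail of the damped Josephson oscillator.
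\end{abstract}

\end{frontmatter}

\section{Introduction}

A linearised model of an open quantum system is reliable only while the system variables remain moderate. This leads to the problem of statistical localisation: to estimate the tail probability of a positive definite quadratic function $Q$ of these variables. The usual tools are the quadratic-exponential moments (QEMs) $\bE\re^{\mu Q/2}$, whose dynamics under nonquadratic Hamiltonians were studied in (\cite{VP_2012}). In (\cite{V_2022}), the QEMs are bounded by weighted $L^2$-norms of the moment-generating function (MGF), and the bounds are applied to linear systems. That paper proposes to extend the approach to nonlinear systems with Weyl quantised energy operators, using the evolution equation of (\cite{V_2015}). The basic nonlinearity of this kind is the cosine potential of a Josephson junction, as in the fluxonium circuit (\cite{M_2009}).

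There are reasons to expect finite QEMs here. The nonlinear force is bounded, and a stable classical linear system keeps its Gaussian tail bounds under a bounded force. Finite exponential moments of the photon number have been established for circuits of Gaussian and number-preserving gates, and proposed as a criterion for physical bosonic states (\cite{UQC_2026}). They also hold for the driven lossy Kerr oscillator (\cite{KMHM_2026}), and semiclassical large deviations of Kerr oscillators are studied in (\cite{MPK_2026}).

We show that trigonometric nonlinearities obey a different law. Let the coupling to the fields be linear, let $Q$ be a Lyapunov function of a stable linear part, and let $\ell$ be the largest phase-space displacement produced by a harmonic of the nonlinearity. Then, in every invariant state,
$$
 \frac{2}{\ell}-o(1)\le \frac{-\ln\bP(Q\ge r^2)}{r\ln r}\le\frac{4}{\ell}+o(1),
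 \qquad r\to\infty .
$$
Thus all QEMs of such a state are infinite, and the proposed extension is impossible for it. Localisation nevertheless holds, at the slower speed $r\ln r$.

The main result, Theorem~\ref{th:exact}, identifies the limit as $3/\ell$ for a single cosine, under strict dissipativity, noise and nonresonance conditions. For example, take the Hamiltonian $\omega a^\dagger a-E\cos(\eta(a+a^\dagger)+\phi)$, with $\omega,E,\eta\ne0$, and linear damping into a thermal bath. In any invariant state,
\begin{equation}\label{photon}
 \ln\bP(a^\dagger a\ge k)\sim-\frac{3}{2|\eta|}\sqrt{k}\,\ln k,\qquad k\to\infty.
\end{equation}
The constant does not depend on the frequency, the Josephson energy, the damping rate or the temperature.

The scale $r\ln r$ is familiar for closed dynamics on lattices, both in propagation bounds (\cite{CJWW_2024}) and in uniqueness theorems (\cite{JLMP_2015,FV_2015,LM_2017}). As on a lattice, our general lower bound comes from isolating the longest hop. It also uses exponential weights in the manner of (\cite{A_1982}). For the exact constant, we modify the coherent states by a transformation of Schrieffer--Wolff type (\cite{SW_1966}). We then apply a maximum principle which borrows perturbed test functions, penalisation and one-sided touching from the theory of viscosity solutions (\cite{E_1989,BJ_1990,CIL_1992}).

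Section~\ref{sec:sys} describes the systems. Section~\ref{sec:coh} relates tails to coherent states. Sections~\ref{sec:up} and~\ref{sec:low} prove the general upper and lower bounds. Section~\ref{sec:dress} introduces the modified coherent states, and Section~\ref{sec:exact} obtains the exact constant. Section~\ref{sec:conc} concludes. Appendix~\ref{app:coh} proves two auxiliary lemmas, and Appendix~\ref{app:res} treats a resonant example.

\section{Quantum stochastic systems with Weyl quantised Hamiltonians}\label{sec:sys}

Let $X=(X_k)_{1\le k\le n}$ be self-adjoint variables with $[X,X^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. We work in the Schr\"odinger representation and denote the Schwartz space by $\cS$. Inner products are linear in the second argument. The Weyl operators $\cW(v):=\re^{iv^\rT X}$ act as displacements:
\begin{equation}\label{shift}
 \cW(v)^\dagger X\cW(v)=X+d_v,\qquad d_v:=-2\Theta v .
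\end{equation}
The Hamiltonian is
$$
 \tfrac12X^\rT RX+V,\qquad V:=\int_{\mR^n}\cW(v)h(\rd v).
$$
Here $R$ is real symmetric, and $h$ is a finite complex measure with compact support and $h(-\,\cdot)=\overline{h(\cdot)}$. We assume that $V$ is not a scalar. Trigonometric polynomials correspond to finitely supported $h$.

The system is coupled through the operators $NX$, with $N\in\mR^{m\times n}$, to a quantum Wiener process $W$ in the vacuum state. The Ito matrix of $W$ is $I_m+iJ$, where $J:=I_{m/2}\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Thus
\begin{gather*}
 \rd X=(AX+i[V,X])\rd t+B\rd W,\\
 A:=2\Theta(R+N^\rT JN),\qquad B:=2\Theta N^\rT .
\end{gather*}
The Lindblad operators $L_k:=(NX)_{2k-1}+i(NX)_{2k}=:l_k^\rT X$ satisfy
\begin{equation}\label{ll}
 \sum_k\overline{l_k}\,l_k^\rT=N^\rT(I_m+iJ)N .
\end{equation}
Let $K$ be the closure from $\cS$ of the operator
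$$
 \tfrac i2X^\rT RX+iV+\tfrac12\sum_kL_k^\dagger L_k=\tfrac12X^\rT MX+k_0+iV,
$$
where $M:=N^\rT N+iR$ and $k_0$ is a real constant.

The reduced system state $\rho_t$ evolves under a completely positive trace-preserving semigroup, which is a bounded perturbation of the Gaussian semigroup with $V=0$. We use three standard facts about it (\cite{P_1992,F_1999,V_2015}). First, for $\xi,\eta\in\cS$, we have $\partial_t\langle\xi,\rho_t\eta\rangle=\cE_{\rho_t}(\xi,\eta)$, where
\begin{align}
 \cE_\rho(\xi,\eta):={}&-\langle K^\dagger\xi,\rho\eta\rangle-\langle\xi,\rho K^\dagger\eta\rangle\nonumber\\
 &+\sum_k\langle L_k^\dagger\xi,\rho L_k^\dagger\eta\rangle.\label{form}
\end{align}
In particular, $\cE_\rho=0$ for an invariant state. Second, $\re^{-tK}$ is a contraction semigroup which describes the evolution without emitted quanta, so that
\begin{equation}\label{nojump}
 \rho_t\succcurlyeq\re^{-tK}\rho_0\re^{-tK^\dagger}.
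\end{equation}
Third, the quasi-characteristic function $\Phi_t(w):=\Tr(\rho_t\cW(w))$ satisfies Duhamel's formula
\begin{align}
 \Phi_t(w)={}&\re^{-\frac12w^\rT\Sigma_tw}\Phi_0(w_t)
 +2\int_0^t\re^{-\frac12w^\rT\Sigma_sw}\nonumber\\
 &\times\int\sin(\tfrac12d_v^\rT w_s)\,\Phi_{t-s}(w_s+v)\,h(\rd v)\,\rd s,\label{duh}
\end{align}
where $w_s:=\re^{sA^\rT}w$ and $\Sigma_t:=\int_0^t\re^{sA}BB^\rT\re^{sA^\rT}\rd s$.

The results involve the lengths
$$
 \ell:=\max_{v\in\mathrm{supp}\,h}|d_v|>0,\qquad
 \ell_*:=\sup_{s\ge0}\max_{v\in\mathrm{supp}\,h}|\re^{sA}d_v| .
$$
They coincide if $A+A^\rT\preccurlyeq0$.

\section{Tail distributions and coherent states}\label{sec:coh}

Put $Q:=X^\rT X$. Any positive definite form $X^\rT\Pi X$ reduces to this one on passing to the variables $\sqrt\Pi X$. If $A$ is Hurwitz, then $\Pi$ can be chosen so that $A+A^\rT\prec0$ in the new variables. For a state $\rho$, write $P_\rho(r):=\bP(Q\ge r^2)$ and
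\begin{align*}
 I_-(\rho)&:=\liminf_{r\to\infty}\frac{-\ln P_\rho(r)}{r\ln r},\\
 I_+(\rho)&:=\limsup_{r\to\infty}\frac{-\ln P_\rho(r)}{r\ln r}.
\end{align*}
The letters $c,C$ denote positive constants which may change from line to line. They may depend on the system, the state and fixed parameters such as $\eps$, but not on $r$, on phase-space points or on running indices.

Let $|0\rangle$ be the ground state of $Q$, and let $|z\rangle$ be its displacement with mean vector $z\in\mR^n$. These coherent states satisfy $c_0\int|z\rangle\langle z|\rd z=I$ for a constant $c_0$, and $\cW(v)|z\rangle$ equals $|z+d_v\rangle$ up to a phase. We work with the square root of the Husimi function,
$$
 f_\rho(z):=\|\rho^{1/2}|z\rangle\|.
$$
The next two lemmas are proved in Appendix~\ref{app:coh}.

\begin{lem}\label{lem:tail}
For $0<\eps<1$, there are $c,C$, independent of $\rho$, such that, with $e:=z/|z|$ and $s:=(1-\eps)|z|$,
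\begin{align*}
 f_\rho(z)&\le\min\{P_\rho(s),\bP(e^\rT X\ge s)\}^{1/2}+C\re^{-c|z|^2},\\
 P_\rho(r)^{1/2}&\le C\int_{|z|\ge(1-\eps)r}f_\rho(z)\rd z+C\re^{-cr^2}.
\end{align*}
\end{lem}

Since $\eps$ is arbitrary, it follows for any $b>0$ that
\begin{gather}
 f_\rho(z)\le\re^{-(b-o(1))|z|\ln|z|}\iff I_-(\rho)\ge2b,\label{tr1}\\
 \sup_{|z|\ge r}f_\rho(z)\ge\re^{-(b+o(1))r\ln r}\ \Longrightarrow\ I_+(\rho)\le2b.\label{tr2}
\end{gather}
Also, $|z|\ln(r/|z|)\le r$. Hence, whenever $0<2b<I_-(\rho)$,
\begin{equation}\label{tr3}
 f_\rho(z)\le\re^{Cr}r^{-b|z|},\qquad z\in\mR^n,\ r\ge1 .
\end{equation}

\begin{lem}\label{lem:cauchy}
Let $T$ be a bounded operator from the system space to a Hilbert space, and let $Y$ be a product of $k\le2$ entries of $X-z$. For $0<\delta\le1$,
$$
 \|TY|z\rangle\|\le C\delta^{-k}\sup_{|\zeta|\le\delta}\|T|z+\zeta\rangle\|,
$$
where $C$ depends only on $\Theta$.
\end{lem}

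Thus the quadratic part of the dynamics acts locally in $z$, while $V$ acts by hops.

\section{A time-uniform upper bound}\label{sec:up}

Let $\Psi_t(u):=\Tr(\rho_t\re^{u^\rT X})$ be the MGF at time $t$.

\begin{thm}\label{th:up}
Suppose $A$ is Hurwitz and $\ln\Psi_0(u)\le C(1+|u|^2)$. Then
\begin{align}
 \sup_{t\ge0}\ln\Psi_t(u)&\le C\re^{\ell_*|u|/2},\label{mgf}\\
 \sup_{t\ge0}P_{\rho_t}(r)&\le\re^{-(2/\ell_*-o(1))r\ln r}.\label{uptail}
\end{align}
Invariant states exist, and each of them satisfies $I_-(\rho)\ge2/\ell_*$.
\end{thm}

\begin{pf}
If a state has an everywhere finite MGF $\Psi$, then its quasi-characteristic function is entire, and the identity $\re^{(u+iv)^\rT X}=\re^{u^\rT X/2}\cW(v)\re^{u^\rT X/2}$ gives
\begin{equation}\label{ridge}
 |\Phi(v-iu)|\le\Psi(u),\qquad u,v\in\mR^n .
\end{equation}
Consider a tube $\mR^n+i\mathcal B$, where $\mathcal B$ is an ellipsoid invariant under $\re^{sA^\rT}$, $s\ge0$. On this tube, $\Phi_0$ and the coefficients of the Volterra equation (\ref{duh}) are bounded and holomorphic. The Picard iterations therefore converge uniformly there, for bounded $t$. Since $\mathcal B$ can be arbitrarily large, $\Phi_t$ is entire, and $\Psi_t(u)=\Phi_t(-iu)$ is finite.

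Fix $t,u$, and put
\begin{align*}
 g(s)&:=\re^{\frac12u^\rT\Sigma_su}\Psi_{t-s}(u_s),\\
 \lambda(s)&:=2\int|\sinh(\tfrac12d_v^\rT u_s)|\,|h|(\rd v).
\end{align*}
Apply (\ref{duh}) at time $t-s$ and at the point $-iu_s$. By (\ref{ridge}) and the identity $\Sigma_{s+s'}=\Sigma_s+\re^{sA}\Sigma_{s'}\re^{sA^\rT}$, we get $g(s)\le g(t)+\int_s^t\lambda g$. Gronwall's lemma yields
\begin{equation}\label{gron}
 \ln\Psi_t(u)\le\ln\Psi_0(u_t)+\tfrac12u^\rT\Sigma_\infty u+\int_0^\infty\lambda(s)\rd s .
\end{equation}
By convexity of $\sinh$ on $\mR_+$, we have $\lambda(s)\le C\|\re^{sA}\|\sinh(\ell_*|u|/2)$. This proves (\ref{mgf}).

For a unit vector $e$ and $s\ge1$, Chernoff's inequality with $u=(2/\ell_*)(\ln s)e$ gives $\bP(e^\rT X\ge s)\le\re^{Cs}s^{-2s/\ell_*}$. Now (\ref{uptail}) follows from Lemma~\ref{lem:tail}.

The time averages of $\rho_t$ have bounded $\bE Q$, and $Q$ has compact resolvent. Hence they have trace-norm limit points, which are invariant. Finally, let $\rho$ be any invariant state, and fix $u$. Approximate $\rho$ in trace norm by states $\rho^{(j)}$ supported on finitely many eigenvectors of $Q$. Choose $t_j$ so that the first term on the right of (\ref{gron}), for the initial state $\rho^{(j)}$, is at most $1/j$. By contractivity, $\rho^{(j)}_{t_j}\to\rho$. The MGF is lower semicontinuous in the state, so (\ref{mgf}), and with it (\ref{uptail}), holds for $\rho$.
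\hfill$\blacksquare$
\end{pf}

Appendix~\ref{app:res} shows that the constant $2$ cannot be increased in this generality.

\section{A lower bound and divergence of QEMs}\label{sec:low}

To obtain a lower bound at a single instant, we need to control the time derivatives of the evolution in (\ref{nojump}).

\begin{lem}\label{lem:agmon}
Let $\mathrm{rank}\,N=n$, $t>0$, and $\psi:=\re^{-tK}\psi_0$ for a unit vector $\psi_0$. Then $\psi\ne0$ and, for any $0<b<2/\ell$,
$$
 |\langle z|K^j\psi\rangle|\le C^jj!\,\re^{Cr}r^{-b|z|}
$$
for all $j\ge0$, $z\in\mR^n$ and $r\ge1$.
\end{lem}

\begin{pf}
Since $\Re M\succ0$, the operator $K$ is associated with the closed sectorial form
$$
 \mathfrak k(\xi,\eta):=\tfrac12\sum_{j,k}M_{jk}\langle X_j\xi,X_k\eta\rangle+\langle\xi,(k_0+iV)\eta\rangle
$$
on the domain of $Q^{1/2}$. Its semigroup is holomorphic, and hence injective. Take a small closed disc centred at $t$, inside the sector of holomorphy, on which $\Re(sM)\succ0$. All estimates below are uniform over $s$ in this disc and over unit vectors $e\in\mR^n$.

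Put $Y:=e^\rT X$. For large $y_0$, define $u$ by $\re^{u\ell/2}=y_0/\ln y_0$, and let
$$
 y_1:=2\ell+C_1\re^{u\ell/2},\qquad g(y):=u\min\{(y-y_1)_+,y_0\},
$$
where $C_1$ is chosen below. For $0<\tau\le1$, the vector $\chi:=\re^{\tau g(Y)}\re^{-\tau sK}\psi_0$ satisfies
$$
 \tfrac12\partial_\tau\|\chi\|^2=\langle\chi,g(Y)\chi\rangle-\Re\big(s\,\mathfrak k(\re^{\tau g(Y)}\chi,\re^{-\tau g(Y)}\chi)\big).
$$
Conjugation by $\re^{\pm\tau g(Y)}$ changes each $X_j$ by an operator of norm at most $Cu$. Also, $g(Y)\preccurlyeq u|Y|$. Hence the terms not involving $V$ contribute at most
$$
 -c\|Q^{1/2}\chi\|^2+C(1+u^2)\|\chi\|^2,
$$
with $c,C$ independent of $C_1$. By (\ref{shift}),
$$
 \re^{\tau g(Y)}\cW(v)\re^{-\tau g(Y)}=\cW(v)\re^{\tau(g(Y+e^\rT d_v)-g(Y))}.
$$
The last factor is at most $\re^{u\ell}$, and it equals $1$ where $Y\le y_1-\ell$. Therefore the contribution of $V$ is at most
\begin{align*}
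 &C\|\chi\|^2+C\re^{u\ell}\|1_{Y>y_1-2\ell}\,\chi\|^2\\
 &\qquad\le C\|\chi\|^2+CC_1^{-2}\|Q^{1/2}\chi\|^2 .
\end{align*}
For large $C_1$, we obtain $\partial_\tau\|\chi\|^2\le C(1+u^2)\|\chi\|^2$. Consequently,
\begin{align*}
 \|1_{Y\ge y_0}\re^{-sK}\psi_0\|&\le\re^{-u(y_0-y_1)+C(1+u^2)}\\
 &=\re^{-(2/\ell-o(1))y_0\ln y_0}.
\end{align*}
Lemma~\ref{lem:tail} and the argument for (\ref{tr3}) give $|\langle z|\re^{-sK}\psi_0\rangle|\le\re^{Cr}r^{-b|z|}$. Cauchy's inequalities in $s$ complete the proof.
\hfill$\blacksquare$
\end{pf}

\begin{thm}\label{th:low}
Suppose $h$ has an atom $v_0$ with $|d_{v_0}|=\ell$, as is the case for every nonconstant trigonometric polynomial. Then $I_+(\rho)\le4/\ell$ in each of the following cases:
\begin{itemize}
\item[(i)] $\mathrm{rank}\,N=n$ and $\rho=\rho_t$, for any $t>0$ and any initial state;
\item[(ii)] $A$ is Hurwitz and $\rho$ is invariant.
\end{itemize}
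\end{thm}

\begin{pf}
Put $d:=d_{v_0}$ and $e:=d/\ell$. Fix $0<\eps<1/10$, and let $u:=(2+\eps)\ell^{-1}\ln r$, with $r$ large. Since $e^\rT d_v<\ell$ for all $v\ne v_0$ in the support of $h$, dominated convergence gives
\begin{equation}\label{small}
 r^2\re^{-u\ell}+\int_{v\ne v_0}\re^{-u(\ell-e^\rT d_v)}|h|(\rd v)\to0,\quad r\to\infty .
\end{equation}

(i) Let $\psi_0$ be an eigenvector of $\rho_0$ with a positive eigenvalue. With $\psi$ as in Lemma~\ref{lem:agmon}, put $f_j(z):=|\langle z|K^j\psi\rangle|$. By (\ref{nojump}), $f_\rho\ge cf_0$. Set
$$
 k:=\lceil5\eps r/\ell\rceil,\qquad r_1:=r+(k+2)\ell\le2r,
$$
and let $(j,z)$ maximise
$$
 F(j,z):=r^{-2j}\re^{ue^\rT z}f_j(z),\qquad 0\le j\le k,\quad|z|\le r_1 .
$$
The maximum is at least $r^{-C}$, because $f_0\not\equiv0$. Lemma~\ref{lem:agmon}, with $b=(2-\eps)/\ell$, gives
$$
 F(k,\cdot)\le\re^{Cr}r^{-k+2\eps r_1/\ell}\le\re^{Cr}r^{-\eps r/\ell}.
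$$
Hence $j<k$.

Suppose $|z|\le r+k\ell$. Isolate the atom $v_0$ in $\langle z+d|K(K^j\psi)\rangle$, and apply Lemma~\ref{lem:cauchy} with $\delta=1/r$ to the quadratic part of $K$. This gives
\begin{align}
 |h(\{v_0\})|f_j(z)\le{}&f_{j+1}(z+d)+Cr^2\sup_{|\zeta|\le1/r}f_j(z+d+\zeta)\nonumber\\
 &+\int_{v\ne v_0}f_j(z+d-d_v)|h|(\rd v).\label{hop}
\end{align}
All points on the right belong to the domain of maximisation. By maximality and (\ref{small}), the right-hand side is $o(1)f_j(z)$, a contradiction.

Thus $|z|>r+k\ell$. Lemma~\ref{lem:cauchy} also gives
$$
 f_{p+1}(z')\le Cr^2\sup_{|\zeta|\le\ell}f_p(z'+\zeta),\qquad|z'|\le3r,\quad p\ge0.
$$
Iterating $j$ times, we obtain
$$
 r^{-C}\le F(j,z)\le\re^{Cr}\re^{ur_1}\sup_{|z'|\ge r}f_0(z').
$$
By (\ref{tr2}), $I_+(\rho)\le2(2+\eps)(1+5\eps)/\ell$. Now let $\eps\to0$.

(ii) Put $g(z,z'):=|\langle z|\rho|z'\rangle|\le f_\rho(z)f_\rho(z')$. Maximise $\re^{ue^\rT z}g(z,z')$ over $|z|\le r+2\ell$ and $z'\in\mR^n$. The supremum is at least $r^{-C}$. By Theorem~\ref{th:up} and (\ref{tr3}), it is attained at a point with $|z'|\le Cr$.

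Suppose $|z|\le r$. Use the equation $\cE_\rho(|z+d\rangle,|z'\rangle)=0$, and apply Lemma~\ref{lem:cauchy} in each variable:
\begin{align*}
 |h(\{v_0\})|g(z,z')\le{}&Cr^2\sup_{|\zeta|\le1/r,\ z''\in\mR^n}g(z+d+\zeta,z'')\\
 &+\int_{v\ne v_0}g(z+d-d_v,z')|h|(\rd v).
\end{align*}
By maximality, this again contradicts (\ref{small}). Hence $|z|>r$ and $f_\rho(z)\ge r^{-C}\re^{-ur}$. Apply (\ref{tr2}) and let $\eps\to0$.
\hfill$\blacksquare$
\end{pf}

\begin{cor}
For the states in Theorem~\ref{th:low}, $\bE\re^{\mu Q/2}=\infty$ for every $\mu>0$. If such a state has an everywhere finite MGF $\Psi$, then $\int\re^{-u^\rT Pu}\Psi(u)^2\rd u=\infty$ for every $P\succ0$.
\end{cor}

\begin{pf}
We have $\bE\re^{\mu Q/2}\ge\re^{\mu r^2/2}P_\rho(r)\to\infty$. By \cite[Section~5]{V_2022}, finiteness of the integral for some $P\succ0$ would imply finiteness of the QEM for all small $\mu>0$.
\hfill$\blacksquare$
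\end{pf}

\section{Dressed coherent states for a Josephson nonlinearity}\label{sec:dress}

From now on,
\begin{equation}\label{cos}
 V=-E\cos q,\qquad q:=v^\rT X+\phi,\qquad E\ne0 .
\end{equation}
Write $d:=d_v$, so that $\ell=|d|$, and assume that
\begin{equation}\label{nondeg}
 D:=|Nd|^2>0,\qquad\beta:=d^\rT Rd=v^\rT Ad\ne0 .
\end{equation}
The first condition says that the noise enters the equation for $q$. The second says that a hop by $d$ changes the drift of $q$. We normalise this drift as
$$
 y(z):=v^\rT Az/\beta,\qquad\text{so that}\quad y(d)=1 .
$$

Where $|y|$ is large, the cosine oscillates rapidly. Its leading effect can be removed by the bounded invertible operators
$$
 G_\kappa:=\exp\big(i\kappa\sin q+\tfrac i2\alpha\kappa^3\sin2q\big),\qquad
 \alpha:=\frac{D-i\beta}{4iE},
$$
with $\kappa\in\mR$. For a state $\rho$, define
$$
 f(z,\kappa):=\|\rho^{1/2}G_\kappa|z\rangle\|,
$$
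so that $f(z,0)=f_\rho(z)$. If $|\kappa|\le C/r$, then shifting the contour to $|\mathrm{Im}\,q|=2\ln r$ bounds the $j$th Fourier coefficient of $G_\kappa$ by $\re^{Cr}r^{-2|j|}$. Hence
\begin{equation}\label{undress}
 f(z,\kappa)\le\re^{Cr}\sum_{j\in\mathbb Z}r^{-2|j|}f_\rho(z+jd).
\end{equation}

\begin{lem}\label{lem:bal}
Let $r\ge3$, $|\kappa|\le C_0/r$, $1\le\Lambda\le r^{8/5}$ and $f_*>0$. Suppose that
\begin{equation}\label{nbr}
 f(z+jd+\zeta,\kappa)\le C_0\Lambda^{|j|}f_*
\end{equation}
for all integers $|j|\le4$ and all $|\zeta|\le1/\ln r$. Put $\xi:=G_\kappa|z\rangle$. Then, at $(z,\kappa)$,
\begin{equation}\label{der}
 |\nabla_zf^2|\le Cf_*^2\ln r,\qquad|\partial_\kappa f^2|\le C\Lambda f_*^2,
\end{equation}
and
\begin{align}
 &\big|\cE_\rho(\xi,\xi)+(Az)^\rT\nabla_zf^2-D\kappa^2\Gamma^2\big|\nonumber\\
 &\qquad\le C\big(r^{4/5}+|\kappa\beta y(z)-E|\Lambda\big)f_*^2 .\label{bal}
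\end{align}
Here $\Gamma:=\|\rho^{1/2}G_\kappa\cos q\,|z\rangle\|$ satisfies
\begin{equation}\label{Gam}
 |2\Gamma-f(z-d,\kappa)|\le f(z+d,\kappa),
\end{equation}
and $C$ depends only on $C_0$ and the system.
\end{lem}

\begin{pf}
The bound (\ref{Gam}) is the triangle inequality. For operators $Y,Y'$, write
$$
 \dbra Y,Y'\dket:=\langle z|Y^\dagger G_\kappa^\dagger\rho G_\kappa Y'|z\rangle,
$$
and let $\|Y\|_*$ be the corresponding seminorm. Put $\Delta:=X-z$. Since $\re^{ijq}\Delta=(X-z-jd)\re^{ijq}$, Lemma~\ref{lem:cauchy} and (\ref{nbr}) give
\begin{equation}\label{basic}
 \|\re^{ijq}Y\|_*\le C\Lambda^{|j|}(\ln r)^kf_*,\qquad|j|\le4,
\end{equation}
for any product $Y$ of $k\le2$ entries of $\Delta$. By (\ref{shift}),
\begin{equation}\label{grad}
 2\Re\dbra1,iw^\rT\Delta\dket=-(2\Theta w)^\rT\nabla_zf^2,\qquad w\in\mR^n .
\end{equation}
Also, $\partial_\kappa f^2=2\Re\dbra1,i\sin q+\frac{3i}2\alpha\kappa^2\sin2q\dket$. Since $\kappa^2\Lambda\le C$, these relations prove (\ref{der}).

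The commutation rule $[X,g(q)]=-ig'(q)d$ gives $G_\kappa^{-1}XG_\kappa=z+Z$, where
$$
 Z:=\Delta+sd,\qquad s:=\kappa\cos q+\alpha\kappa^3\cos2q .
$$
Substitute this into (\ref{form}) and use (\ref{ll}). The terms quadratic in $z$ cancel. With $w:=(R+N^\rT JN)z$, what remains is
\begin{align}
 \cE_\rho(\xi,\xi)={}&2\Re\dbra1,\,iw^\rT Z+iV-\tfrac12Z^\rT\overline MZ-k_0\dket\nonumber\\
 &+\sum_k\|\overline{l_k}^{\,\rT}Z\|_*^2 .\label{expand}
\end{align}
Note that $2\Theta w=Az$, $w^\rT d=\beta y$, $d^\rT\overline Md=4iE\alpha$ and $\sum_k|l_k^\rT d|^2=D$, where $y=y(z)$. We sort the terms of (\ref{expand}) into four groups.

First, by (\ref{grad}), the term $iw^\rT\Delta$ contributes $-(Az)^\rT\nabla_zf^2$.

Second, consider $k_0$ and those terms quadratic in $Z$ which contain a factor $\Delta$. By (\ref{basic}) and the commutation rule, they contribute at most
$$
 C\big((\ln r)^2+(|\kappa|\Lambda+|\kappa|^3\Lambda^2)\ln r\big)f_*^2
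$$
in modulus.

Third, the rest of the sum over $k$ is
$$
 D\|s\|_*^2=D\kappa^2\Gamma^2+O(\kappa^4\Lambda^3+\kappa^6\Lambda^4)f_*^2 .
$$

Fourth, the rest of the first line is $2\Re\dbra1,iY\dket$, where
\begin{align*}
 Y={}&\beta ys-E\cos q-2E\alpha s^2\\
 ={}&(\kappa\beta y-E)(\cos q+\alpha\kappa^2\cos2q)-E\alpha\kappa^2\\
 &-4E\alpha^2\kappa^4\cos q\cos2q-2E\alpha^3\kappa^6\cos^22q .
\end{align*}
The value of $\alpha$ was chosen so that no other multiple of $\kappa^2\cos2q$ survives. By (\ref{basic}), this group contributes at most
$$
 C\big(|\kappa\beta y-E|\Lambda+\kappa^2+\kappa^4\Lambda^3+\kappa^6\Lambda^4\big)f_*^2 .
$$

Finally, $|\kappa|\Lambda$, $|\kappa|^3\Lambda^2$, $\kappa^4\Lambda^3$ and $\kappa^6\Lambda^4$ are $O(r^{3/5})$, $O(r^{1/5})$, $O(r^{4/5})$ and $O(r^{2/5})$, respectively. This proves (\ref{bal}).
\hfill$\blacksquare$
\end{pf}

For $\kappa=E/(\beta y)$, the relation (\ref{bal}) resembles a classical balance between an inward drift of order $r$ and jumps $\pm d$ at a rate of order $r^{-2}$. This suggests that each outward step costs a factor $r^{-3}$. To make this rigorous, we will also need to know that the support of an invariant state reaches far along $d$. The proof of this adapts the invariance argument of (\cite{FR_2002}).

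\begin{lem}\label{lem:supp}
Suppose $A$ is Hurwitz, (\ref{cos}) and (\ref{nondeg}) hold, and $\rho$ is invariant. Then the closure $\cM$ of $\cD:=\mathrm{ran}\,\rho^{1/2}$ is invariant under $\re^{iq}$.
\end{lem}

\begin{pf}
By Theorem~\ref{th:up}, all the operators $Q^j\rho^{1/2}$ are Hilbert--Schmidt. Thus $\cD\subset\cS$, and $\cE_\rho=0$ becomes the identity of bounded operators
$$
 K\rho+(K\rho)^\dagger=\sum_k(L_k\rho^{1/2})(L_k\rho^{1/2})^\dagger .
$$
Evaluating the quadratic forms on $\ker\rho$ gives $L_k\cD\subset\cM$.

For bounded operators, $TT^\dagger\preccurlyeq\rho$ implies $\mathrm{ran}\,T\subset\mathrm{ran}\,\rho^{1/2}$ (\cite{D_1966}). Hence (\ref{nojump}) gives $\re^{-tK}\cD\subset\cD$. So this semigroup restricts to $\cM$, and $\cD$ is a core for the restricted generator. Since $\sum_k\|L_k\xi\|^2=2\Re\langle\xi,K\xi\rangle$ on $\cS$, it follows that $K$ and all the $L_k$ preserve $\cM\cap\cS$.

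Choose $k$ with $l_k^\rT d\ne0$. Then $[L_k,[L_k,K]]$ is a constant plus a nonzero multiple of $\cos q$, and $[L_k,\cos q]$ is a nonzero multiple of $\sin q$. Hence $\re^{iq}$ preserves $\cM\cap\cS$, which is dense in $\cM$.
\hfill$\blacksquare$
\end{pf}

\section{Exact tail asymptotics in the nonresonant case}\label{sec:exact}

\begin{thm}\label{th:exact}
Suppose (\ref{cos}) and (\ref{nondeg}) hold and $A+A^\rT\prec0$. If $n>2$, suppose also that
\begin{equation}\label{angle}
 |\beta|>\tfrac{\sqrt5}{3}\,\ell\,|A^\rT v| .
\end{equation}
Then every invariant state satisfies
$$
 \lim_{r\to\infty}\frac{-\ln\bP(Q\ge r^2)}{r\ln r}=\frac3\ell .
$$
\end{thm}

If $R=I_n$, so that $Q/2$ is the energy of the linear part, then (\ref{angle}) is the moderate damping condition $|N^\rT JNd|<2\ell/\sqrt5$. No restriction is imposed on the size of $E$.

\begin{pf}
Fix an invariant state $\rho$ and $0<\eps<1/10$. Steps 1 and 2 bound the tail from above, and Steps 3--5 bound it from below.

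\emph{Step 1: a Lyapunov function.} We construct a function $U$, smooth away from $0$ and positively homogeneous of degree one, such that for $z\ne0$,
\begin{gather}
 U(z)\ge\frac{3(1-2\eps)}{2\ell}|z|,\qquad(Az)^\rT\nabla U<0,\label{U1}\\
 |d^\rT\nabla U|\le\tfrac32,\qquad|d^\rT\nabla U|<1\ \text{ if }\ y(z)=0 .\label{U2}
\end{gather}
Put $U_0:=3(1-\eps)|z|/(2\ell)$. Condition (\ref{angle}) means that $|d^\rT z|<\frac23\ell|z|$ for nonzero $z$ with $y(z)=0$. Under this condition, we take $U=U_0$.

If $n=2$, use the coordinates $x=v^\rT z$ and $y=y(z)$. Then $d^\rT\nabla=\partial_y$, and the $x$-component of $Az$ is $\beta y$. Take a smooth odd function $\vartheta$ with $\frac12\le\vartheta'\le1+\eps$, $\vartheta'(0)=\frac12$, and $\vartheta(s)=s$ for $|s|\ge1$. In the cone $|y|<\delta|x|$, set
$$
 U(x,y):=U_0\big(x,\ \delta|x|\,\vartheta(y/(\delta|x|))\big),
$$
and set $U:=U_0$ elsewhere. Then (\ref{U2}) holds. In the cone, $U-U_0=O(\delta|z|)$, and $\partial_xU$ is bounded uniformly in small $\delta$. Therefore
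$$
 (Az)^\rT\nabla U=\vartheta'\cdot\big((Az)^\rT\nabla U_0\big)\big|_{(x,0)}+O(\delta|z|)
$$
there. Since $(Az)^\rT\nabla U_0\le-c|z|$, we obtain (\ref{U1}) for small $\delta$.

\emph{Step 2: the upper bound.} By (\ref{U2}) and homogeneity, there is $\delta_1>0$ such that
\begin{equation}\label{resz}
 |d^\rT\nabla U(z)|\le1\quad\text{if }\ U(z)\ge\eps,\ |y(z)|\le\delta_1 .
\end{equation}
Define the bounded Lipschitz function
$$
 k(z):=\frac{Ey(z)}{\beta\max\{y(z)^2,\delta_1^2\}} .
$$
Let $\chi$ be a bounded smooth function on $\mR_+$ with $0<\chi'\le1$ and $\chi(s)=s$ for $s\le\max_{|z|=1}U(z)$. For large $r$, put $\varphi(z):=\chi(U(z/r))\,r\ln r$ and
$$
 F(z,\kappa):=f(z,\kappa)\exp\big(\varphi(z)-r|r\kappa-k(z/r)|\big),
$$
where $z\in\mR^n$ and $|\kappa|\le r^{-1}\sup|k|$. We claim that
\begin{equation}\label{claim}
 \sup F\le Cr^{\eps r}.
\end{equation}

Theorem~\ref{th:up}, (\ref{tr3}) and (\ref{undress}) give $f(z,\kappa)\le\re^{Cr}r^{-|z|/(2\ell)}$. Thus, if $\sup F>1$, the supremum is attained at a point $(z_0,\kappa)$ with $|z_0|\le Cr$. If $U(z_0/r)\le\eps$, then (\ref{claim}) holds, since $f$ is bounded.

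Suppose instead that $U(z_0/r)>\eps$, so that $z_0/r$ lies in a fixed compact set not containing $0$. Within a bounded distance of $z_0$, the gradient of $\varphi$ is $O(\ln r)$ and its Hessian is $O(r^{-1}\ln r)$. The penalty $r|r\kappa-k(z/r)|$ is Lipschitz in $z$, uniformly in $r$. Maximality therefore gives (\ref{nbr}) at $z_0$, with
$$
 f_*:=f(z_0,\kappa),\qquad\Lambda:=\re^{|d^\rT\nabla\varphi(z_0)|}\le r^{3/2}.
$$
It also gives $\nabla_z\ln f=-\nabla\varphi+O(1)$ at this point. By (\ref{U1}),
\begin{equation}\label{drift}
 (Az_0)^\rT\nabla_zf^2\ge cf_*^2\,r\ln r .
\end{equation}

By (\ref{der}), $|\partial_\kappa\ln f|\le Cr^{3/2}$, whereas the penalty has slope $r^2$ in $\kappa$. Hence $r\kappa=k(z_0/r)$, since otherwise moving $\kappa$ towards this value would increase $F$. If $|y(z_0/r)|\ge\delta_1$, it follows that $\kappa\beta y(z_0)=E$. Otherwise $|\kappa\beta y(z_0)-E|\le|E|$, and $\Lambda\le r$ by (\ref{resz}). In both cases, the right-hand side of (\ref{bal}) is at most $Crf_*^2$. Also, $\kappa^2\Gamma^2\le C\kappa^2\Lambda^2f_*^2\le Crf_*^2$. As $\cE_\rho=0$, the relation (\ref{bal}) contradicts (\ref{drift}) for large $r$. This proves (\ref{claim}).

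Taking $\kappa=0$ and $|z|=r$ in (\ref{claim}), we find that $f_\rho(z)\le\re^{Cr}r^{\eps r-U(z)}$. Since $\eps$ is arbitrary, (\ref{U1}) and (\ref{tr1}) yield
\begin{equation}\label{half}
 I_-(\rho)\ge3/\ell .
\end{equation}

\emph{Step 3: a maximum principle for the lower bound.} Let $\varrho$ be any state such that
\begin{equation}\label{super}
 \cE_\varrho(\xi,\xi)\le\langle\xi,\varrho\xi\rangle,\qquad\xi\in\cS,
\end{equation}
and let $f(z,\kappa)$ now refer to $\varrho$. Put $b:=\frac32+\eps$ and $C_G:=\sup_{|\kappa|\le1}\|G_\kappa\|\ge1$. For $r>\tau_0\ge\max\{3,|E/\beta|\}$, define
\begin{gather*}
 \hat y(z):=\min\{y(z),r\},\qquad\hat x(z):=\frac{|z-y(z)d|}{\eps\ell},\\
 \varphi(z,\tau):=b(\hat y-\hat x)\ln\tau-3|\hat y-\tau|,\\
 F(z,\tau):=f\big(z,E/(\beta\tau)\big)\re^{\varphi(z,\tau)},
\end{gather*}
where $z\in\mR^n$ and $\tau_0\le\tau\le r$. Note that $\hat x$ is unchanged by translations along $d$. The function $F$ attains its maximum. Indeed, $\varphi\le br\ln r$, and $f\to0$ as $z\to\infty$, uniformly in $\tau$, because $\varrho^{1/2}$ is compact and $|z\rangle\to0$ weakly.

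We show that $\tau_0$ can be fixed, depending only on $\eps$ and the system, with the following property. If
\begin{equation}\label{seed}
 \max F>C_G\tau_0^{b\tau_0},
\end{equation}
then a maximiser $(z_0,\tau)$, with $\kappa:=E/(\beta\tau)$, satisfies
\begin{equation}\label{far}
 \tau>r-6,\quad|z_0|\ge(1-\eps)\ell(r-6),\quad f(z_0,\kappa)\ge r^{-br}.
\end{equation}

The last inequality follows from $F\ge1$ at the maximiser. Since $f\le C_G$, condition (\ref{seed}) gives $\varphi(z_0,\tau)>b\tau_0\ln\tau_0$. Hence $\hat x<\hat y$ at $z_0$. Moreover, $\hat y>\tau_0$, since otherwise
$$
 \varphi\le b\tau_0\ln\tau-3(\tau-\tau_0)\le b\tau_0\ln\tau_0 .
$$

We apply Lemma~\ref{lem:bal} with $\tau$ in place of $r$ and with $\Lambda:=\tau^b\le\tau^{8/5}$. By maximality, (\ref{nbr}) holds at $z_0$ with $f_*=f(z_0,\kappa)$. So (\ref{der}) gives $|\partial_\tau\ln f|\le C\tau^{b-2}<1$ for large $\tau_0$. On the other hand, $\partial_\tau\varphi\ge3$ if $\tau<\hat y$, and $\partial_\tau\varphi\le b-3<-1$ if $\tau>\hat y$. As $\hat y\in(\tau_0,r]$, we conclude that $\tau=\hat y(z_0)$.

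Suppose $y(z_0)\le r-6$. Then $y(z_0)=\tau$ and $|z_0|\le2\ell\tau$. Put $z:=z_0+d$ and $f_*:=f(z_0,\kappa)/\Lambda$. For large $\tau_0$, maximality gives
$$
 f(z+jd+\zeta,\kappa)\le C\Lambda^{-j}f_*,\qquad|j|\le4,\quad|\zeta|\le1/\ln\tau .
$$
Thus Lemma~\ref{lem:bal} also applies at $z$, where $\kappa\beta y(z)-E=E/\tau$. By (\ref{Gam}),
$$
 2\Gamma\ge(\Lambda-C/\Lambda)f_*\ge\Lambda f_*/2 .
$$
Combining (\ref{der}), (\ref{bal}) and (\ref{super}), we obtain
$$
 c\tau^{1+2\eps}f_*^2\le D\kappa^2\Gamma^2\le Cf_*^2\,\tau\ln\tau,
$$
with constants independent of $\varrho$, $r$ and $\tau_0$. This is impossible for large $\tau_0$. Hence $y(z_0)>r-6$. Since $|z_0|\ge\ell(y(z_0)-\eps\hat x(z_0))$, we obtain (\ref{far}).

\emph{Step 4: a state satisfying (\ref{super}) and (\ref{seed}).} Choose a unit vector $\psi_*\in\cM$ and a point $z_*$ with $\langle z_*|\psi_*\rangle\ne0$. For a large integer $j$, put
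$$
 z_1:=z_*+jd,\qquad\tau_1:=y(z_1),\qquad\xi_1:=G_{E/(\beta\tau_1)}|z_1\rangle .
$$
By Lemma~\ref{lem:supp}, $\re^{ijq}\psi_*\in\cM$. The modulus of its overlap with $|z_1\rangle$ does not depend on $j$, and $G_\kappa\to I$ in norm as $\kappa\to0$. So there is a unit vector $\psi\in\cD$ with $|\langle\xi_1,\psi\rangle|\ge c$, where $c$ is independent of $j$.

Let $\varrho_t$ be the evolution of the pure state $\psi$, and set
$$
 \varrho:=\int_0^\infty\re^{-t}\varrho_t\,\rd t .
$$
Integration by parts gives $\cE_\varrho(\xi,\xi)=\langle\xi,\varrho\xi\rangle-|\langle\xi,\psi\rangle|^2$, which implies (\ref{super}). Since $\psi\in\mathrm{ran}\,\rho^{1/2}$, we have $\varrho_0\preccurlyeq C_\psi\rho$ for a finite constant $C_\psi$. Positivity of the evolution and invariance of $\rho$ then give
\begin{equation}\label{dom}
 \varrho\preccurlyeq C_\psi\rho .
\end{equation}
By (\ref{form}), $|\partial_t\langle\xi_1,\varrho_t\xi_1\rangle|\le C\tau_1^2$, and so $\langle\xi_1,\varrho\xi_1\rangle\ge c\tau_1^{-2}$. These constants do not depend on $j$ or $\psi$. Consequently, for all $r\ge\tau_1$,
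$$
 F(z_1,\tau_1)\ge c\,\tau_1^{\,b(\tau_1-\hat x(z_*))-1}.
$$
Fix $j$ so large that $\tau_1>\tau_0$ and the right-hand side exceeds $C_G\tau_0^{b\tau_0}$. This fixes $\varrho$, and (\ref{far}) holds for every $r\ge\tau_1$.

\emph{Step 5: removal of the dressing.} By (\ref{far}), (\ref{undress}) and (\ref{dom}),
$$
 r^{-br}\le\re^{Cr}\sum_{j\in\mathbb Z}r^{-2|j|}f_\rho(z_0+jd).
$$
By (\ref{half}) and (\ref{tr3}), $f_\rho(z)\le\re^{Cr}r^{-(3/2-\eps)|z|/\ell}$. Together with (\ref{far}), this bounds the $j$th summand by
$$
 \re^{Cr}r^{-(3/2-5\eps/2)r-|j|/2}.
$$
The terms with $|j|\ge8\eps r$ therefore contribute at most $\re^{Cr}r^{-(b+\eps/2)r}=o(r^{-br})$. Hence one of the other terms is at least $\re^{-Cr}r^{-br}$. For all large $r$, this gives
$$
 \sup_{|z|\ge(1-10\eps)\ell r}f_\rho(z)\ge\re^{-Cr}r^{-br}.
$$
By (\ref{tr2}), $I_+(\rho)\le(3+2\eps)/((1-10\eps)\ell)$. Letting $\eps\to0$ and recalling (\ref{half}) completes the proof.
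\hfill$\blacksquare$
\end{pf}

\begin{cor}
Consider one mode with $[a,a^\dagger]=1$, Hamiltonian $\omega a^\dagger a-E\cos(\eta(a+a^\dagger)+\phi)$, and Lindblad operators $\sqrt{\gamma(\bar n+1)}\,a$ and $\sqrt{\gamma\bar n}\,a^\dagger$. If $\omega,E,\eta\ne0$, $\gamma>0$ and $\bar n\ge0$, then (\ref{photon}) holds in every invariant state.
\end{cor}

\begin{pf}
Write $a=(X_1+iX_2)/\sqrt2$. Then $Q=2a^\dagger a+1$, $R=\omega I_2$, $A+A^\rT=-\gamma I_2$, $\mathrm{rank}\,N=2$ and $\ell=\sqrt2|\eta|$. Apply Theorem~\ref{th:exact} with $r=\sqrt{2k+1}$.
\hfill$\blacksquare$
\end{pf}

For this oscillator, the least photon-number cutoff which discards a stationary probability of at most $\delta$ is therefore asymptotic to
$$
 \Big(\frac{|\eta|\ln(1/\delta)}{3\ln\ln(1/\delta)}\Big)^2,\qquad\delta\to0 .
$$
States with a finite QEM need only a cutoff $O(\ln(1/\delta))$ (\cite{UQC_2026}).

\section{Conclusion}\label{sec:conc}

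For linearly coupled systems with a stable linear part and a trigonometric nonlinearity, we have shown that the stationary tails of quadratic functions decay at the speed $r\ln r$. The QEMs of such states are infinite, but the MGF still yields tail bounds of the correct order. Under the assumptions of Theorem~\ref{th:exact}, the constant is $3/\ell$.

We have not determined the constant for several cosines, or for forms $Q$ which are not strict Lyapunov functions. We also do not know whether the value $4/\ell$ in Theorem~\ref{th:low} is attained, and we have not treated nonlinear coupling operators.

\appendix

\section{Proofs of Lemmas~\ref{lem:tail} and~\ref{lem:cauchy}}\label{app:coh}

In the normal modes of \cite[Sections~2 and~4]{V_2022}, $Q=\sum_k2\theta_k(2n_k+1)$, where $\theta_k>0$ and the $n_k$ are commuting number operators. In the state $|z\rangle$, these are independent Poisson variables whose means $m_k$ satisfy $\sum_k4\theta_km_k=|z|^2$. Hence
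$$
 \big|\sqrt Q-|z|\big|\le C\big(1+\max_k|\sqrt{n_k}-\sqrt{m_k}|\big).
$$
Chernoff's bound and the inequality $x\ln(x/m)-x+m\ge(\sqrt x-\sqrt m)^2$ show that $|\sqrt{n_k}-\sqrt{m_k}|\ge s$ has probability at most $2\re^{-s^2}$. Also, $e^\rT(X-z)$ is a centred Gaussian variable of bounded variance in this state. Therefore, uniformly in $z$ and unit vectors $e$,
\begin{equation}\label{conc}
 \big\|1_{|\sqrt Q-|z||\ge s}|z\rangle\big\|+\big\|1_{|e^\rT(X-z)|\ge s}|z\rangle\big\|\le C\re^{-cs^2}.
\end{equation}
For any orthogonal projection $\Pi$,
\begin{align*}
 f_\rho(z)&\le(\Tr\,\rho\Pi)^{1/2}+\|(I-\Pi)|z\rangle\|,\\
 (\Tr\,\rho\Pi)^{1/2}&\le c_0\int f_\rho(z)\,\|\Pi|z\rangle\|\,\rd z .
\end{align*}
The second inequality follows by inserting the resolution of the identity into the Hilbert--Schmidt norm of $\rho^{1/2}\Pi$. Taking spectral projections of $Q$ and $e^\rT X$, and using (\ref{conc}), proves Lemma~\ref{lem:tail}.

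Lemma~\ref{lem:cauchy} is a Cauchy estimate in the representation of (\cite{B_1961}). Let $a_k^\dagger$ be the creation operators of the normal modes, centred at $z$. The vector-valued function $\lambda\mapsto T\exp(\sum_k\lambda_ka_k^\dagger)|z\rangle$ is entire on $\mathbb C^{n/2}$. Its norm is $\re^{|\lambda|^2/2}\|T|z+\zeta\rangle\|$, where $\zeta$ is a fixed real-linear function of $\lambda$. The vector $TY|z\rangle$ is a fixed linear combination of its derivatives of order at most $k$ at the origin. Cauchy's inequalities on a polydisc of radius $c\delta$ give the claim.

\section{A resonant example}\label{app:res}

Let $n=m=2$, $\Theta=J/2$, $R=0$, $N=I_2$ and $V=-E\cos X_1$, with $E\ne0$. Then $A=-I_2$, $\Sigma_t=\frac12(1-\re^{-2t})I_2$, $d=(0,1)^\rT$ and $\ell=\ell_*=1$. All assumptions of Theorem~\ref{th:exact} hold, except that $\beta=0$.

Let $x_s$ be the stationary classical Ornstein--Uhlenbeck process with covariance $\frac12\re^{-|s|}$, and let $\bM$ denote its expectation. For the initial state $|0\rangle$, the solution of (\ref{duh}) is
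\begin{align*}
 \Phi_t(w)=\re^{-w_2^2/4}\,\bM\exp\Big(&iw_1x_0\\
 &-2iE\int_0^t\sin(\tfrac12\re^{-s}w_2)\sin x_{-s}\,\rd s\Big),
\end{align*}
where $w_1,w_2$ are now the entries of $w$. To verify this, use $\exp\int_0^tg=1+\int_0^tg(s)\exp(\int_s^tg)\rd s$, and condition on the path up to time $-s$.

As $t\to\infty$, the functions $\Phi_t$ converge pointwise. By the compactness argument in Theorem~\ref{th:up}, the limit corresponds to an invariant state $\rho$. Analytic continuation gives
$$
 \bE\re^{uX_2}=\re^{u^2/4}\,\bM\exp\Big(-2E\int_0^\infty\sinh(\tfrac12\re^{-s}u)\sin x_{-s}\,\rd s\Big).
$$
With positive probability, $-E\sin x_{-s}\ge|E|/2$ for all $0\le s\le1$. The integral over $s>1$ is $O(\re^{u/(2\re)})$. Hence $\ln\bE\re^{uX_2}\ge c\re^{u/2}/u$ for large $u$.

Suppose $I_-(\rho)>2$. By (\ref{tr1}), $f_\rho(z)\le C\re^{-b|z|\ln|z|}$ for some $b>1$. The resolution of the identity then gives
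$$
 (\bE\re^{uX_2})^{1/2}\le c_0\int f_\rho(z)\re^{uz_2/2+u^2/8}\rd z\le\exp\big(C\re^{u/(2b)}\big),
$$
a contradiction. Thus $I_-(\rho)=2/\ell$. The constant in Theorem~\ref{th:up} is therefore optimal, and the condition $\beta\ne0$ cannot be omitted from Theorem~\ref{th:exact}.

\end{document}
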